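\documentclass[11pt, reqno]{amsart}

\usepackage{amsfonts, amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{opt}{Optimization Problem}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tX}{\tilde{X}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\title{Local optimality of a no-trade zone without smoothing: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A manager who is always one unit long or one unit short can trade less often
either by smoothing a Gaussian signal or by widening a ``no-trade'' zone. Ma
and Smith showed that, at a prescribed return, the zone alone locally maximizes
the expected survival time of a position. We give a short elementary proof
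based on the probability of trading in a given period. Convexity shows that
smoothing raises this probability, and Kac's recurrence argument shows that the
survival time is its reciprocal up to a smaller correction. The proof is
uniform in the threshold and gives an explicit quadratic loss. We also show
that the optimum is not global when the prescribed return is small.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
Following a noisy forecast closely is expensive when each change of position
has a cost. Two remedies are common. The manager may ignore the forecast until
it is strong enough, or may average it over time so that it changes sign less
often. Both give up some return in exchange for longer holding periods, and it
is natural to ask which offers the better exchange.

No-trade zones go back to Magill and Constantinides \cite{MC}. For capped
positions and linear costs, de Lataillade, Deremble, Potters and Bouchaud
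\cite{LDPB} found that one should jump between the two extreme positions when
a Markovian predictor crosses a threshold. Ma and Smith \cite{MS} combined such
a rule with an exponential moving average, and their main theorem states that
using no averaging is locally optimal. Their proof, the only one we know of,
expands the return in an infinite series of Gaussian integrals. It obtains
$C^2$ regularity of the survival time from damped contraction mappings, a
logarithmic growth bound and a compactness argument. It then computes two
gradients and two Hessians for a Lagrange multiplier test.

In this paper we prove the theorem without differentiating the return or the
survival time in either parameter. We compare both with a third quantity, the
probability $p$ that a trade occurs in a given period. To leading order in the
smoothing parameter $\alpha$, keeping the return forces a relative increase in
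$p$ of at least $(\frac12-\frac1\pi)\alpha^2$, while the survival time exceeds
$1/p$ by a relative amount of at most $\frac{1}{2\pi}\alpha^2$. The theorem
follows because $\pi>3$. No result of \cite{MS} is used.

\begin{rem}
The tools are classical. The first comparison is a quantitative form of the
Neyman--Pearson argument. Its qualitative content is anticipated by the Markov
heuristic in \cite[Remark 1]{MS}, and by the observation in \cite{MS2} that a
no-trade zone is optimal when past signals have no predictive power. The second
comparison starts from the argument of Kac \cite{Kac}. Weighting a starting
point by the probability of having come from the opposite side is a device of
transition path theory \cite{EV}, and Baudel, Guyader and Leli\`evre \cite{BGL}
estimate the effect of changing the starting law on a mean transition time in a
different setting. Lemma \ref{lem M} is standard for the Ornstein--Uhlenbeck
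semigroup, and variance bounds for a truncated Gaussian go back at least to
Sampford \cite{Sa}. We prove the forms that we need.
\end{rem}

\section{Problem Formulation}
We recall the model of \cite{MS}. Let $X_t,\varepsilon_t$ ($t\in\mathbb{Z}$)
and $\xi$ be independent standard Gaussian variables, with density $f$ and
distribution function $F$. For a fixed $0<\rho<1$, the signal $X_t$ predicts
the return $Y_t=\rho X_t+\sqrt{1-\rho^2}\,\varepsilon_t$. We write $\chi$ for
an indicator and $\Lip(g)$ for the Lipschitz constant of $g$ on $\R$.

\subsection{Constraining the signal}
\begin{defn}[Smoothed signal]
For $0\le\alpha<1$, put $\sigma=\sqrt{1-\alpha^2}$ and
$\tX_t=\sigma\sum_{j\ge0}\alpha^jX_{t-j}$, so that
\begin{equation}\label{eq AR}
    \tX_t=\alpha\tX_{t-1}+\sigma X_t .
\end{equation}
\end{defn}
This is a stationary ergodic sequence of standard Gaussian variables.

\subsection{Constraining the portfolio}
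\begin{defn}[Position]
For $\eta>0$, put $W_t=1$ if $\tX_t\ge\eta$, $W_t=-1$ if $\tX_t\le-\eta$, and
$W_t=W_{t-1}$ otherwise.
\end{defn}
Almost surely each threshold is passed at arbitrarily negative times. Hence
$W_t$ is a well-defined function of $(X_s)_{s\le t}$, the pair $(\tX_t,W_t)$ is
stationary, and negating all the $X_s$ negates all the $W_t$.

\subsection{The optimization problem}
\begin{defn}[Correlation and survival time]
For $x\in\R$, run \eqref{eq AR} from the value $x$ at time $0$. Let $\tau_x$ be
the first time $t\ge1$ at which the result is at most $-\eta$, and put
$h(x)=\E\tau_x$. Let $V$ be a standard Gaussian variable conditioned to exceed
$\eta$. Define
\[
    K(\alpha,\eta)=\E[W_0Y_0],\qquad H(\alpha,\eta)=\E h(V).
\]
\end{defn}

\begin{opt}\label{prob}
For a given $c>0$, maximize $H$ over the set where $K\ge c$.
\end{opt}

\section{Main results}
The following statement contains \cite[Theorem 1]{MS}. It does not require
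$\eta$ to be close to $\eta_0$.

\begin{theorem}\label{thm}
Let $\eta_0>0$ and $c=K(0,\eta_0)$. There is $\alpha_0>0$ such that
\begin{equation}\label{eq main}
    H(\alpha,\eta)\le\frac{H(0,\eta_0)}{1+\alpha^2/50}
\end{equation}
whenever $0\le\alpha<\alpha_0$, $\eta>0$ and $K(\alpha,\eta)\ge c$. The point
$(0,\eta_0)$ is a strict local maximizer for Problem \ref{prob}.
\end{theorem}

We use the notation
\[
    p=P(W_0\ne W_{-1}),\qquad q=F(-\eta),\qquad q_0=F(-\eta_0).
\]
Statements involving $O(\cdot)$ are for sufficiently small $\alpha$. Both the
range of $\alpha$ and the implied constants depend on $\eta_0$ only.

We compare $K$ with $p$ in \S\ref{sec K} and $p$ with $H$ in \S\ref{sec H}. In
\S\ref{sec sol} we combine the two estimates, and then show that the
restriction on $\alpha$ cannot be dropped. Two questions are left for
\S\ref{sec future}.

\section{Properties of the correlation function}\label{sec K}

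\subsection{Smoothing as a random threshold}
Seen from the new observation $X_0$, smoothing only moves the threshold by an
amount that depends on the past. Put
\[
    S=W_{-1}\tX_{-1},\qquad T=\frac{\eta+\alpha S}{\sigma}.
\]

\begin{lem}\label{lem T}
We have $p=\E F(-T)>0$ and $K=2\rho\,\E f(T)$.
\end{lem}
\begin{proof}
The variable $U=-W_{-1}X_0$ is standard Gaussian and independent of
$(X_s)_{s<0}$, hence of $T$. A trade occurs at time $0$ exactly when
$-W_{-1}\tX_0=\sigma U-\alpha S$ is at least $\eta$, that is, when $U\ge T$.
This gives the formula for $p$. Since $\E[W_0\varepsilon_0]=\E[W_{-1}X_0]=0$
and $\int_t^\infty xf(x)\,dx=f(t)$,
\[
    K=\rho\,\E[(W_0-W_{-1})X_0]=2\rho\,\E[U\chi(U\ge T)]=2\rho\,\E f(T).
    \qedhere
\]
\end{proof}

At $\alpha=0$ we have $T=\eta$, and $\tau_x$ is geometric. Thus
\begin{equation}\label{eq zero}
    K(0,\eta)=2\rho f(\eta),\qquad H(0,\eta)=1/F(-\eta).
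\end{equation}

\subsection{Estimating the cost of a random threshold}

\begin{lem}\label{lem p}
If $K(\alpha,\eta)\ge c$, then
$p\ge q_0\left(1+(\frac12-\frac1\pi)\alpha^2\right)-O(\alpha^3)$.
\end{lem}
\begin{proof}
Let
\[
    G(x)=\int_{\eta_0}^x(y-\eta_0)f(y)\,dy
        =\eta_0\big(F(-x)-q_0\big)-\big(f(x)-f(\eta_0)\big).
\]
This function decreases to $G(\eta_0)=0$ and then increases, and $G''$ and
$G'''$ are bounded. By Lemma \ref{lem T} the constraint reads
$\E f(T)\ge f(\eta_0)$, so
\begin{equation}\label{eq NP}
    \eta_0(p-q_0)\ge\E G(T).
\end{equation}
Since $|S|$ has the law of $|\xi|$, we have $\E|S-\E S|^3=O(1)$ and
\[
    1\ge\Var S\ge1-(\E|\xi|)^2=1-\tfrac2\pi .
\]
Put $\theta=\E T$. Then $T-\theta=\frac\alpha\sigma(S-\E S)$, and Taylor's
formula at $\theta$ gives
\begin{equation}\label{eq Taylor}
    \E G(T)=G(\theta)+\tfrac12G''(\theta)\,\alpha^2\Var S+O(\alpha^3).
\end{equation}
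Now $G''(\eta_0)=f(\eta_0)=\int_{\eta_0}^\infty xf(x)\,dx>\eta_0q_0$, so
$G''\ge\eta_0q_0$ on some open interval $J$ containing $\eta_0$. If
$\theta\in J$, the claim follows from \eqref{eq NP}, \eqref{eq Taylor} and
$G(\theta)\ge0$. If $\theta\notin J$, the same two formulas give
$\eta_0(p-q_0)\ge\inf_{\R\setminus J}G-O(\alpha^2)$. The infimum is a positive
constant, so the claim again holds for small $\alpha$.
\end{proof}

\section{Expected survival times}\label{sec H}
A position lasts $1/p$ periods on average. This need not equal $H$, because the
signal at the opening of a long position need not have the law of $V$. We
express the discrepancy as the covariance of two nearly constant functions, one
describing the past and the other the future.

\subsection{The signal at the opening of a position}
Write
\[
    Mg(x)=\E g(\alpha x+\sigma\xi),\qquad L=\frac{\alpha}{\sigma\sqrt{2\pi}} .
\]

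\begin{lem}\label{lem M}
If $g$ is Lipschitz, then $\Lip(Mg)\le\alpha\Lip(g)$. If $g:\R\to[0,1]$ is
measurable, then $\Lip(Mg)\le L$.
\end{lem}
\begin{proof}
The first bound is immediate. For the second, differentiating the Gaussian
kernel gives $(Mg)'(x)=\frac\alpha\sigma\E[\xi\,g(\alpha x+\sigma\xi)]$. This
expectation has absolute value at most $\E\xi^+=1/\sqrt{2\pi}$.
\end{proof}

\begin{lem}\label{lem Kac}
There is a function $u:\R\to[0,1]$ with $\Lip(u)\le L$ such that
\begin{equation}\label{eq Kac}
    2q\,\E u(V)=p,\qquad 2q\,\E[h(V)u(V)]=1 .
\end{equation}
\end{lem}
\begin{proof}
Choose a measurable $g:\R\to[0,1]$ with
$g(\tX_{-1})=P(W_{-1}=-1\mid\tX_{-1})$, and put $u=Mg$. Then $\Lip(u)\le L$ by
Lemma \ref{lem M}. The variable $X_0$ is independent of $(W_{-1},\tX_{-1})$,
and the Gaussian pair $(\tX_{-1},\tX_0)$ is exchangeable. Therefore
\[
    P(W_{-1}=-1\mid\tX_0)=\E[g(\tX_{-1})\mid\tX_0]=u(\tX_0).
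\]
Let $A=\{W_{-1}=-1,\ \tX_0\ge\eta\}$ be the event that a long position opens at
time $0$. By symmetry $p/2=P(A)=q\,\E u(V)$.

Next, split the event $\{W_0=1\}$ according to the time $-n$ at which the
current position opened, and shift time by $n$. With $\tau=\tau_{\tX_0}$,
stationarity gives
\[
    \tfrac12=\sum_{n\ge0}P(A,\ \tau>n)=\E[\tau\chi(A)]
    =\E[h(\tX_0)\chi(A)]=q\,\E[h(V)u(V)].
\]
The third equality holds because $(X_t)_{t\ge1}$ is independent of
$(W_{-1},\tX_0)$.
\end{proof}

\subsection{The expected stopping time $h$}

\begin{lem}\label{lem h}
We have $H<\infty$ and $\Lip(h)\le LH/(1-\alpha)$.
\end{lem}
\begin{proof}
The time $\tau_x$ is nondecreasing in $x$. Hence $h(-\eta)\le h(V)$, which
gives $h(-\eta)\le H$ and, by \eqref{eq Kac}, $h(-\eta)\le1/p<\infty$. The
functions $h_n(x)=\E\min(\tau_x,n)$ are also nondecreasing, so conditioning on
the first step gives
\[
    h_{n+1}=1+M\big(h_n\chi_{(-\eta,\infty)}\big)
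    =1+h_n(-\eta)\,M\chi_{(-\eta,\infty)}+M\big((h_n-h_n(-\eta))^+\big).
\]
By Lemma \ref{lem M}, $\Lip(h_{n+1})\le Lh(-\eta)+\alpha\Lip(h_n)$. Since
$h_0=0$, induction yields $\Lip(h_n)\le Lh(-\eta)/(1-\alpha)$ for all $n$. This
bound passes to the increasing limit $h$, and both claims follow.
\end{proof}

\subsection{The expected survival time $H$}

\begin{lem}\label{lem H}
We have $1/H\ge p\left(1-\frac{1}{2\pi}\alpha^2\right)-O(\alpha^3)$.
\end{lem}
\begin{proof}
For $y\ge0$, integration by parts gives
$\int_y^\infty(x-y)^2f(x)\,dx\le\int_y^\infty(x-y)xf(x)\,dx=F(-y)$. So if $V'$
is an independent copy of $V$, then
\[
    \Var V=\E[(V-V')^2\chi(V>V')]
    \le\frac1{q^2}\int_\eta^\infty F(-y)f(y)\,dy=\frac12 .
\]
By \eqref{eq Kac},
\[
    1-pH=2q\Cov\big(h(V),u(V)\big)
    =q\,\E\big[(h(V)-h(V'))(u(V)-u(V'))\big].
\]
As $\E(V-V')^2=2\Var V\le1$, the right side has absolute value at most
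$q\Lip(h)\Lip(u)$. Dividing by $H$ and using Lemmas \ref{lem Kac} and
\ref{lem h}, we obtain
\[
    \Big|\frac1H-p\Big|\le\frac{qL^2}{1-\alpha}
    =\frac{q\alpha^2}{2\pi}+O(\alpha^3).
\]
It remains to replace $q$ by $p$. For $g=\chi_{(-\infty,-\eta]}$ we have
$q=\E Mg(\tX_{-1})$ by \eqref{eq AR}, and $p=\E Mg(S)$ by Lemma \ref{lem T}.
Hence $|p-q|\le L\,\E|S-\tX_{-1}|\le2L=O(\alpha)$.
\end{proof}

\section{Solution to the optimization problem}\label{sec sol}

\begin{proof}[Proof of Theorem \ref{thm}]
Suppose $K(\alpha,\eta)\ge c$. Inserting Lemma \ref{lem p} into Lemma
\ref{lem H} gives
\[
    \frac1{H(\alpha,\eta)}\ge
    q_0\Big(1+\frac{\pi-3}{2\pi}\,\alpha^2\Big)-O(\alpha^3).
\]
Since $q_0=1/H(0,\eta_0)$ and $\frac{\pi-3}{2\pi}>\frac1{50}$, this proves
\eqref{eq main} for small $\alpha$. In particular $H(\alpha,\eta)<H(0,\eta_0)$
when $0<\alpha<\alpha_0$. When $\alpha=0$, \eqref{eq zero} shows that the
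constraint means $\eta\le\eta_0$ and that $H$ is strictly increasing in $\eta$.
So the maximum is strict.
\end{proof}

\begin{rem}
The theorem covers every $0<c<2\rho f(0)$. If $\eta=0$ is also allowed, with
$W_t$ the sign of $\tX_t$, the proofs are unchanged. The remaining level
$c=2\rho f(0)$ is then trivial: Lemma \ref{lem T} forces $T=0$ almost surely,
so $(0,0)$ is the only feasible point.
\end{rem}

Inequality \eqref{eq NP} holds for every $\alpha\in[0,1)$, so $(0,\eta_0)$
minimizes the trading probability $p$ over the whole feasible set. Ma and Smith
\cite[\S6]{MS} suspected that the raw signal also beats any amount of smoothing
in Problem \ref{prob}. For the objective $H$ this fails.

\begin{prop}\label{prop}
For all sufficiently small $c>0$, the point $(0,\eta_0)$ is not a global
maximizer for Problem \ref{prob}.
\end{prop}
\begin{proof}
Put $a=2f(1)f(2)$, choose $\alpha$ so that $c=2\rho a\sigma$, and take
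$\eta=\sigma$. The event $|\tX_{-1}|\le\sigma$ has probability at least
$2\sigma f(1)$ and implies $|T|\le2$. So $K(\alpha,\eta)\ge c$ by Lemma
\ref{lem T}. Also $f(\eta_0)=a\sigma$, and $F(-x)\sim f(x)/x$ as $x\to\infty$.
Thus, as $c\to0$,
\[
    H(0,\eta_0)\sim\frac{\sqrt{2\log(1/\sigma)}}{a\sigma}=o(\sigma^{-2}).
\]
The process \eqref{eq AR} started at $x$ equals $\alpha^t(x+N_t)$, where
$N_t=\sigma\sum_{j=1}^t\alpha^{-j}X_j$ has variance $\alpha^{-2t}-1$. Let $n$
be the largest integer with $\alpha^{-2n}\le3/2$, so that
$n\sim\sigma^{-2}\log(3/2)$. For $x\ge1$, Kolmogorov's maximal inequality gives
\[
    P(\tau_x\le n)\le P\Big(\max_{t\le n}|N_t|\ge1\Big)\le\Var N_n\le\tfrac12 .
\]
Hence $H(\alpha,\eta)\ge\frac n2P(V\ge1)\ge nF(-1)$, which exceeds
$H(0,\eta_0)$ for small $c$.
\end{proof}

\section{Directions for future investigation}\label{sec future}

1. \emph{The range of admissible smoothing.}
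Our $\alpha_0$ depends on $\eta_0$. We do not know whether one value works for
all return levels, or exactly which levels admit a better strategy as in
Proposition \ref{prop}.

2. \emph{Other filters.}
The argument for \eqref{eq NP} applies to any causal linear filter that gives
positive weight to the newest observation. The comparison of $H$ with $1/p$
uses the Markov property and reversibility, and a substitute would be needed
for filters of higher order.

\end{document}
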